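\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\EE{\mathbb{E}}
\def\State{\mathcal{S}}
\def\Action{\mathcal{A}}
\def\Z{\mathcal{Z}}
\def\W{\mathcal{W}}
\def\Dir{\mathcal{D}}
\def\Hel{\mathcal{H}}
\def\Breg{\mathcal{B}}
\def\one{\mathbf{1}}
\def\Reg{\mathrm{Reg}}
\def\Up{\mathrm{Up}}
\def\Down{\mathrm{Down}}
\def\dd{\mathrm{d}}
\newcommand{\tot}[1]{[\![#1]\!]}

\title{Reusing Samples Across Time-Steps: Near-Minimax Regret for\\ Known Systems under Observed Disturbances of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory-based policy optimization saves rollouts by letting every time-step learn from the samples of all the others. We determine what such reuse can achieve when the next state is a known, arbitrary function of the time, the state, the action and an observed disturbance, drawn independently from one of $m$ unknown laws. For $S$ states, $A\ge2$ actions, horizon $T$ and returns in $[0,1]$, we give an algorithm whose expected regret over any number $K$ of rollouts is $O\big(\sqrt{mK\log(SA)}\,\log^{5/2}(2mKT)\big)$. The bound does not depend on the number of values that a disturbance can take. A lower bound matches it up to the last factor when $\log(mT)\lesssim\log S\lesssim T$ and $K\ge m\log S$. For compact Lipschitz systems with i.i.d.\ disturbances and bounded sensitivity over the horizon, the regret is $\tilde O(\sqrt{(d_s+d_a)K})$, where $d_s$ and $d_a$ are the state and action dimensions. Pooling the samples and planning greedily is not enough: it can incur linear regret for $T/4$ rollouts. Our algorithm rewards the entropy of the state-action distributions and exchanges each new observation with a stored one. It is model-based and solves a concave program in $TSA$ variables at every step.
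\end{abstract}

\section{Introduction}
A rollout of horizon $T$ contains $T$ transitions, but only one per time-step. When the randomness of the system does not change with time, all $T$ of them are informative about every time-step, even if rewards and policies are time-dependent. The MOTO algorithm of \citet{Akrour18} uses this observation. It fits the value function of each time-step to the transitions of all time-steps, and its experiments show a large gain in sample efficiency. Its analysis, however, does not involve samples. A basic question remains: can reuse across time-steps make the number of rollouts essentially independent of the horizon, for non-linear systems with very large state spaces?

The difficulty is that the policy at time $t$ is computed from values at later times, and those values were fitted to the same data. There are two usual remedies. One gives each time-step its own samples, which abandons reuse. The other controls the error on all possible value functions at once, which costs a power of the number of states or of disturbance values.

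In this article we answer the question for systems $s_{t+1}=F(t,s_t,a_t,w_t)$, where $F$ is known and otherwise arbitrary. The disturbance $w_t$ is observed, and it comes from one of $m$ unknown laws, selected by $(t,s_t,a_t)$. The case $m=1$ is stochastic control with i.i.d.\ noise of unknown distribution. For returns in $[0,1]$ we prove that the expected regret over $K$ rollouts can be kept below
\[
\sqrt{mK\log(SA)}\cdot\operatorname{polylog}(mKT)
\]
for every $K$ (Theorem~\ref{th:main}). Hence $\tilde O(m\log(SA)/\varepsilon^2)$ rollouts yield a policy that is $\varepsilon$-optimal in expectation. The size of the system enters through the number of bits needed to write down a state and an action. This dependence is necessary, already with two actions and a horizon proportional to that number of bits (Theorem~\ref{th:lower}).

Some care in how samples are reused is needed. With one unknown law and $\operatorname{poly}(T)$ states, a learner that pools its samples and plans greedily can lose a constant in each of about $T/4$ rollouts (Proposition~\ref{th:plugin}). Such a learner expects its samples to recur, and it is disappointed at every step.

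Our algorithm, ROPE (Replay with Occupancy-entropy Planning and Exchange), rests on three ideas.
i) The planner rewards the entropy of the state-action distributions, which makes these distributions insensitive to any single sample.
ii) During a rollout, each observed disturbance replaces a random stored sample and the plan is recomputed. From the planner's point of view, the system has then just drawn one of the stored samples.
iii) Between rollouts, stored samples are renewed at the rate at which the plan uses them, which removes the dependence created by adaptive exploration.

The result concerns sample efficiency. The planner enumerates the states, the executed policy depends on the history of the current rollout, and we make no claim about the update of MOTO itself.

\section{Notation}
\label{sec:notation}
Let $\State$ and $\Action$ be finite sets of sizes $S$ and $A\ge 2$, and let $\Z=[T]\times\State\times\Action$. There are $m$ \emph{sources}, with unknown laws $P_1,\dots,P_m$ on a set $\W$. The learner knows the initial state $s_1$, a map $j:\Z\to[m]$, the dynamics $F:\Z\times\W\to\State$ and a terminal reward $r:\State\to[0,1]$. At $z=(t,s_t,a_t)$ a fresh disturbance $w_t\sim P_{j(z)}$ is drawn and observed, and $s_{t+1}=F(z,w_t)$.

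A disturbance acts only through the map $F(\cdot,w)$, and there are finitely many such maps. We may therefore take $\W$ finite. Its size appears nowhere below.

Let $V^*_t$ be the optimal V-Function and $J^*=V_1^*(s_1)$. The regret over $K$ rollouts is
\[
\Reg(K)=KJ^*-\EE\sum_{k=1}^K r(s^k_{T+1}).
\]
The model also covers known time-dependent rewards $r_t(s,a,w)\ge0$ whose sum is at most $1$. Round each reward down to a multiple of $1/(KT)$ and append the running sum, capped at $1$, to the state. This multiplies $S$ by $KT+1$ and changes the regret by at most $1$.

The algorithm has two parameters, $\lambda\ge16$ and $\gamma\in(0,1]$. We set
\[
\ell=4\log(2mKT),\qquad L=\log|\Z|+\ell^2,\qquad \delta=\frac1{e^L-1},\qquad \Lambda=\lambda L .
\]
Note that $\delta\ge e^{-L}$, $\delta|\Z|\le e^{-\ell}$ and $\Lambda\ge100$. The letter $C$ denotes absolute constants, independent of $\lambda$ and $\gamma$, which may change from line to line. For a V-Function $V$ and $z=(t,s,a)$ we write $V_z(w)=V_{t+1}(F(z,w))$.

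\section{Entropy-Regularized Policy Update}
\label{sec:update}

\subsection{The Empirical Model}
A \emph{buffer} $R$ has $n_j$ slots for each source $j$, where $n_j=0$ or $\Lambda\le n_j\le KT$. Slot $i$ belongs to source $j(i)$ and holds a sample $R_i$. Put
\[
\kappa_j=\Lambda/n_j\quad(\kappa_j=1\text{ if }n_j=0),\qquad \eta_j=\kappa_j/L .
\]
We write $n_z,\kappa_z,\eta_z$ for the values at $j(z)$, and $n_i$ for $n_{j(i)}$. When $n_z>0$ we have $\eta_z=\lambda/n_z$, and $\hat P_z$ denotes the empirical law of the samples of source $j(z)$.

The \emph{model $R$} is the following decision process. At $z$ it stops with probability $\kappa_z$, with outcome $\top$. Otherwise it draws a uniform slot $i$ of source $j(z)$ and moves to $F(z,R_i)$. The same slots serve all time-steps. If the process never stops, its outcome is the final state.

A policy in this model has an \emph{occupancy} $d$, where $d_z$ is the probability of reaching $z$. The occupancies form a polytope, and the law $p$ of the outcome is linear in $d$. We write $p(r)=\sum_sp(s)r(s)$, and note that $p(\top)=\sum_z\kappa_zd_z$.

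\subsection{Optimization Problem}
The planner maximizes, over the occupancies of the model $R$,
\begin{equation}
\label{eq:plan}
\Phi_R(d)=p(r)+2p(\top)+\sum_{z}\eta_z\,h(d_z),
\qquad h(x)=\int_0^x\log\frac{1+\delta}{y+\delta}\,\dd y .
\end{equation}
The second term rewards visits to poorly sampled sources. The third is a smoothed entropy of the state-action distributions, weighted by inverse sample counts. On $[0,1]$ the function $h$ is strictly concave and $0\le h'\le L$.

Let $d^R$ be the unique maximizer, which we assume to be computed exactly, and let $p^R$ be its outcome law. The policy $\pi^R_t(a|s)\propto d^R_{(t,s,a)}$ induces $d^R$. At states of occupancy zero it takes a fixed default action.

\section{Sample Reuse}
\label{sec:reuse}

\subsection{Exchanging Samples Within a Rollout}
To \emph{execute} a buffer on the real system, make a working copy $R$ and repeat the following for $t=1,\dots,T$.
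\begin{enumerate}
\item Draw $a_t\sim\pi^R_t(\cdot|s_t)$, let $z=(t,s_t,a_t)$, and observe $w_t$.
\item With probability $\kappa_z$, declare the outcome $\top$ and finish the rollout with default actions.
\item Otherwise overwrite a uniform slot of source $j(z)$ in $R$ by $w_t$.
\end{enumerate}
If $\top$ is never declared, the outcome is the final state. The working copy is then discarded. We denote by $q^R$ the law of the outcome when the execution starts from $R$. The expected return of the rollout is at least $q^R(r)$.

\subsection{Renewing Samples Between Rollouts}
Every observed disturbance is appended to a first-in first-out queue for its source. Let $y_j$ be the length of queue $j$ and let $x_j=y_j+\Lambda$. Samples move from the queues to the buffer in two ways.

\emph{Resizing.} Let $\bar x_j$ be the value of $x_j$ just after source $j$ was last resized, and initially $\bar x_j=\Lambda$. Source $j$ is resized when $x_j/\bar x_j\notin[1/2,2]$. Its slots are then discarded, and $n_j$ is set to $\lfloor y_j/8\rfloor$ if this number is at least $\Lambda$ and to $0$ otherwise. The new slots are filled from the queue.

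\emph{Refreshing.} This is a continuous-time jump process, simulated for one unit of time. Each source with $n_j>0$ overwrites one of its slots, chosen uniformly, by the next sample of its queue. It does so at rate $\gamma c_j(R)$, where $R$ is the current buffer and
\begin{equation}
\label{eq:rate}
c_j(R)=e^{-\ell}+\sum_{z:\,j(z)=j}d^R_z .
\end{equation}
If some source calls for more than $n_j$ overwrites in one refresh, the algorithm \emph{aborts} and uses default actions from then on. We will see that this is very unlikely.

\subsection{The ROPE Algorithm}
Alg.~\ref{alg:rope} combines these steps. After its resizing step we have, for every $j$,
\begin{equation}
\label{eq:queue}
y_j\ge3n_j,\qquad \kappa_jx_j\le20\Lambda .
\end{equation}
Indeed, $7n_j+\Lambda\le\bar x_j\le9n_j$ if $n_j>0$, and $\bar x_j\le10\Lambda$ if $n_j=0$, while $x_j/\bar x_j\in[1/2,2]$. In particular a refresh never exhausts a queue.

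\begin{algorithm}[t]
\caption{Replay with Occupancy-entropy Planning and Exchange (ROPE)}
\label{alg:rope}
\begin{algorithmic}
\STATE {\bfseries Input:} number of rollouts $K$, parameters $\lambda$ and $\gamma$
\STATE Start with an empty buffer and empty queues
\FOR{$k=1$ {\bfseries to} $K$}
\STATE Resize every source with $x_j/\bar x_j\notin[1/2,2]$
\STATE Refresh the buffer, obtaining a path $(R_k(\tau))_{0\le\tau\le1}$, and keep $R_k(1)$ as the buffer
\STATE Draw $\tau_k$ uniformly from $[0,1]$ and execute $R_k(\tau_k)$ on the system
\STATE Append the $T$ observed disturbances to their queues
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret of the Algorithm}
\label{sec:theo}
We first show that the plan is optimistic and stable. We then bound the difference between the planned outcome law $p^R$ and the real one $q^R$. Finally we sum this difference over the rollouts.

\subsection{Optimism and Stability of the Plan}
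Call a buffer \emph{typical} if every $z$ with $n_z>0$ satisfies
\begin{equation}
\label{eq:typical}
(P_{j(z)}-\hat P_z)V^*_z\le\frac2\lambda\operatorname{Var}_{\hat P_z}(V^*_z)+\kappa_z .
\end{equation}

\begin{lemma}
\label{th:optimism}
If $R$ is typical, then $J^*\le p^R(r)+3p^R(\top)+16/\lambda$.
\end{lemma}

\begin{proof}
Run a policy that is greedy for $V^*$ in the model $R$. Let $W_t=V^*_t(s_t)$ before the process stops and $W_t=2$ afterwards. Let $v_t$ be the conditional variance of $W_{t+1}$ given the past.

At $z$ with $n_z>0$ we have $v_t\ge(1-\kappa_z)\operatorname{Var}_{\hat P_z}(V_z^*)$. The conditional mean of $W_{t+1}-W_t$ is therefore at least
\[
\kappa_z+(1-\kappa_z)(\hat P_z-P_{j(z)})V^*_z\ge-2v_t/\lambda .
\]
This lower bound also holds if $n_z=0$ or if the process has stopped. Since $0\le W_t\le2$, the conditional mean of $W_{t+1}^2-W_t^2$ is at least $v_t-8v_t/\lambda\ge v_t/2$. Hence $\EE\sum_tv_t\le8$ and $\EE W_{T+1}\ge J^*-16/\lambda$. Finally, $0\le\eta_zh(x)\le\kappa_zx$ gives
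$\EE W_{T+1}\le\Phi_R(d^R)\le p^R(r)+3p^R(\top)$.
\end{proof}

For a slot $i$, the \emph{model $R\setminus i$} is the model $R$ with slot $i$ removed and with $\kappa$ and $\eta$ unchanged. Let $d^{R\setminus i}$ maximize \eqref{eq:plan} in this model. It does not depend on $R_i$. We measure the sensitivity of the plan by
\[
X(R)=\sum_i\frac{X_i(R)}{n_i},\qquad
X_i(R)=\sum_{z:\,j(z)=j(i)}\Big(\sqrt{d^R_z+\delta}-\sqrt{d^{R\setminus i}_z+\delta}\Big)^2 .
\]

\begin{lemma}
\label{th:stable}
Every buffer satisfies $X(R)\le C/\lambda^2+C\,(p^R(\top)+e^{-\ell})/\lambda$.
\end{lemma}

The proof is given in Appendix~\ref{sec:app_stable}. The bound is deterministic. It has no factor of $T$, although $X$ is a sum over all time-steps.

\subsection{Planned and Real Outcomes}
We compare laws by the triangular discrimination $\Delta(p,q)=\sum_x(p(x)-q(x))^2/(p(x)+q(x))$, with $0/0=0$. It is an $f$-divergence, so it cannot increase when both laws are mapped by the same function. It also obeys the following chain rule, proved in Appendix~\ref{sec:app_ineq}.

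\begin{lemma}
\label{th:chain}
Let $p$ and $q$ be the laws of two finite sequences with values in finite sets, and let $p_t,q_t$ be the conditional laws of the $t$-th term given the past. Then $\Delta(p,q)\le4\,\EE_p\sum_t\Delta(p_t,q_t)$.
\end{lemma}

Fix the sizes $(n_j)$. Let $\mu$ be the law of a buffer with independent slots $R_i\sim P_{j(i)}$. We only consider buffers in its support. The buffer of the algorithm need not have law $\mu$, so we allow an arbitrary positive probability density $f$ with respect to $\mu$. We write $\EE_f$ for the expectation over $R\sim f\mu$.

In a term indexed by a slot $i$, the buffer $R\sim\mu$ is paired with the buffer $R'$ obtained by redrawing slot $i$ independently. The pair $(R,R')$ is exchangeable. We abbreviate $f=f(R)$, $d=d^R$ and $c=c_{j(i)}(R)$, and use primes for the values at $R'$. Let $c^+=c$ if $f\ge f'$ and $c^+=c'$ otherwise. Define
\begin{gather*}
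H_i=\sum_{z:\,j(z)=j(i)}\big(\sqrt{d_z+\delta}-\sqrt{d'_z+\delta}\big)^2,\\
\Dir(f)=\sum_i\frac1{n_i}\EE\big[c^+(\sqrt f-\sqrt{f'})^2\big],\qquad
\Hel(f)=\sum_i\frac1{n_i}\EE\big[\min(f,f')H_i\big].
\end{gather*}
The models $R\setminus i$ and $R'\setminus i$ coincide, so $H_i\le2X_i(R)+2X_i(R')$. Also, $c$ is the sum of a nonnegative constant and of the numbers $d_z+\delta$ with $j(z)=j(i)$, because $\delta|\Z|\le e^{-\ell}$. Exchangeability and the Euclidean triangle inequality therefore give, respectively,
\begin{equation}
\label{eq:HX}
\Hel(f)\le4\,\EE_fX,\qquad(\sqrt c-\sqrt{c'})^2\le H_i .
\end{equation}

The next lemma is the reason for exchanging samples during a rollout.

\begin{lemma}
\label{th:coupling}
For all sizes and all $f$, \ $\Delta(\EE_fp^R,\EE_fq^R)\le16\Dir(f)+32\Hel(f)+32e^{-\ell}$.
\end{lemma}

\begin{proof}
Consider the execution started from $R\sim f\mu$. As far as its outcome is concerned, we may order each step as follows: choose the action, toss the stopping coin, choose the slot $i$, draw $w\sim P_{j(z)}$, set $R_i=w$, and move to $F(z,w)$.

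Define a reference process that differs only in the law of $w$. Given $z$, $i$ and the other slots, let $u(w)$ be the value of $f(R)d_z^R$ when $R_i=w$, and let $\bar u=P_{j(z)}u$. The reference process draws $w$ with probability $P_{j(z)}(w)u(w)/\bar u$.

We claim that the reference process reaches $z$ with working buffer $R$ with probability $\mu(R)f(R)d^R_z$. This is clear at $t=1$. Suppose it holds at time $t$. For each $i$, the draw of $w$ resamples $R_i$ from its conditional law given $z$ and the other slots. The joint law of $(R,z)$ is thus unchanged. The process then moves to $F(z,R_i)$, with $i$ uniform given $(R,z)$, and acts according to $\pi^R$. This is one step of the model $R$, which proves the claim at time $t+1$. It also shows that the outcome of the reference process has law $\EE_fp^R$.

We apply Lemma~\ref{th:chain}, taking the expectation under the reference process. The divergence between the two laws of $w$ does not depend on the old value of $R_i$, and summing out that value produces the weight $\bar u$. With $w,w'$ independent of law $P=P_{j(z)}$, convexity gives
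\[
\bar u\,\Delta(Pu/\bar u,P)=\EE\frac{(u(w)-\bar u)^2}{u(w)+\bar u}
\le\EE\frac{(u(w)-u(w'))^2}{u(w)+u(w')}
\le2\,\EE\big(\sqrt{u(w)}-\sqrt{u(w')}\big)^2 .
\]
Consequently
\[
\Delta(\EE_fp^R,\EE_fq^R)\le8\sum_i\frac1{n_i}\sum_{z:\,j(z)=j(i)}\EE\big(\sqrt{fd_z}-\sqrt{f'd'_z}\big)^2 .
\]
If $f\ge f'$, then, using $0\le\sqrt{x+\delta}-\sqrt x\le\sqrt\delta$,
\begin{align*}
\big(\sqrt{fd_z}-\sqrt{f'd'_z}\big)^2
&\le2d_z(\sqrt f-\sqrt{f'})^2+2f'\big(\sqrt{d_z}-\sqrt{d'_z}\big)^2\\
&\le2d_z(\sqrt f-\sqrt{f'})^2+4f'\big(\sqrt{d_z+\delta}-\sqrt{d'_z+\delta}\big)^2+4f'\delta .
\end{align*}
The case $f<f'$ is symmetric. Summing over $z$ and $i$ completes the proof.
\end{proof}

For independent samples we have $f=1$ and $\Dir(f)=0$. Lemmas~\ref{th:stable} and~\ref{th:coupling} then already show that the plan is realized. The term $\Dir(f)$ is the cost of collecting the data adaptively, and the refresh is designed to absorb it.

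\subsection{Summing over Rollouts}
We realize the algorithm on a probability space carrying the following independent variables.
\begin{itemize}
\item For each source, an infinite i.i.d.\ sequence $(w_{j,l})_{l\ge1}$. The $l$-th disturbance emitted by source $j$ is $w_{j,l}$.
\item Uniform variables $\xi_{j,l}\in(0,1]$. If $w_{j,l}$ is used in a refresh, it overwrites slot $\lceil n_j\xi_{j,l}\rceil$ of its source.
\item For each rollout and source, a Poisson process on $[0,1]\times[0,\infty)$, which gives the jump times of the refresh by thinning.
\item The times $\tau_k$ and the randomness used in the executions.
\end{itemize}
The algorithm reads only disturbances that have already been emitted. Hence, given the past, the execution of a buffer $R$ has outcome law $q^R$.

Let $K'$ be the number of rollouts completed before an abort, with $K'=K$ if there is none. Let $N$ be the number of resizings in these rollouts. For a function $\psi$ of buffers put
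\[
\tot{\psi}=\EE\sum_{k\le K'}\int_0^1\psi(R_k(\tau))\,\dd\tau=\EE\sum_{k\le K'}\psi(R_k(\tau_k)).
\]
The two expressions agree because the event $\{k\le K'\}$ is decided before $\tau_k$ is drawn. Call $\psi$ \emph{dominated} if $\EE_f\psi\le\Delta(\EE_fp^R,\EE_fq^R)$ for all sizes and all $f$.

\begin{lemma}
\label{th:dissipation}
If $\psi$ is dominated, then $\tot{\psi}\le C\ell\,(\tot{X}+1)+C\ell^2(1+\EE N)/\gamma$.
\end{lemma}

\begin{proof}
Let $\alpha=1/(4\ell)$ and $g=\frac{\gamma\alpha}{64}\psi-10\gamma X-\gamma e^{-\ell}$. It suffices to prove $\tot{g}\le\ell(1+\EE N)$.

\emph{One refresh.} Fix the sizes, and run the refresh with independent fresh samples and without aborting. Start it from a finite measure $\rho_0\mu$ with $\rho_0>0$. Weight each path up to time $\tau$ by the exponential of the integral of $g$ along it, and let $\rho_\tau\mu$ be the resulting measure at time $\tau$. The state space is finite and $\rho_\tau>0$. We claim that the norm of $\rho_\tau$ in $L^{1+\alpha}(\mu)$ does not increase.

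Write $\rho=\rho_\tau$. The forward equation, tested against $\rho^\alpha$, and exchangeability give
\begin{align*}
\frac1{1+\alpha}\frac{\dd}{\dd\tau}\EE\rho^{1+\alpha}
&=\EE[g\rho^{1+\alpha}]+\gamma\sum_i\frac1{n_i}\EE\big[\rho c\,({\rho'}^{\alpha}-\rho^\alpha)\big]\\
&=\EE[g\rho^{1+\alpha}]-\frac\gamma2\sum_i\frac1{n_i}\EE\big[(\rho c-\rho'c')(\rho^\alpha-{\rho'}^{\alpha})\big].
\end{align*}
The rates \eqref{eq:rate} lie in $[e^{-\ell},T+1]$, so their ratios are at most $e^{2\ell}$. Under this condition, Appendix~\ref{sec:app_ineq} shows that for $\rho\ge\rho'$,
\begin{equation}
\label{eq:pointwise}
(\rho c-\rho'c')(\rho^\alpha-{\rho'}^{\alpha})\ge\frac\alpha2\,c\,\big(\rho^{\frac{1+\alpha}2}-{\rho'}^{\frac{1+\alpha}2}\big)^2-4{\rho'}^{1+\alpha}(\sqrt c-\sqrt{c'})^2 .
\end{equation}
Put $f=\rho^{1+\alpha}/\EE\rho^{1+\alpha}$. By \eqref{eq:pointwise} and \eqref{eq:HX}, the derivative above, divided by $\EE\rho^{1+\alpha}$, is at most
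\[
\EE_fg-\frac{\gamma\alpha}4\Dir(f)+2\gamma\Hel(f).
\]
Domination and Lemma~\ref{th:coupling} bound this by $\frac52\gamma\Hel(f)-10\gamma\EE_fX$, which is nonpositive by \eqref{eq:HX}. This proves the claim.

\emph{A fixed schedule.} A schedule $\sigma$ consists of a number $K_\sigma\in\{0,\dots,K\}$ and a list of $N_\sigma$ resizings $(k,j,n)$ with $k\le K_\sigma$. For a fixed $\sigma$, define a buffer process that performs exactly these resizings and $K_\sigma$ refreshes, and never aborts. It reads each sequence $(w_{j,l})_l$ in order, whether or not the entries have been emitted. Its samples are thus fresh. Let $\Gamma_\sigma$ be the integral of $g$ over all its refreshes.

The weighted density equals $1$ at the start, when the buffer is empty. A resizing replaces it by its conditional expectation given the slots of the other sources, which does not increase its $L^{1+\alpha}$ norm. By the claim, neither does a refresh. The final total mass is at most the final norm, so $\EE e^{\Gamma_\sigma}\le1$.

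\emph{The realized schedule.} There are at most $e^\ell/2$ possible triples $(k,j,n)$ and at most $e^\ell/2$ values of $K_\sigma$. Hence $\sum_\sigma e^{-\ell(1+N_\sigma)}\le1$. During the first $K'$ rollouts, the buffer of the algorithm coincides with the process of the realized schedule $\hat\sigma$. By Jensen's inequality,
\[
\tot{g}-\ell(1+\EE N)=\EE\big[\Gamma_{\hat\sigma}-\ell(1+N_{\hat\sigma})\big]
\le\log\sum_\sigma e^{-\ell(1+N_\sigma)}\EE e^{\Gamma_\sigma}\le0 .\qedhere
\]
\end{proof}

It remains to account for the samples that the algorithm consumes.

\begin{lemma}
\label{th:account}
The probability of an abort is at most $1/K$, and so is the probability that some $R_k(\tau)$ with $k\le K'$ is not typical. Moreover, with $\Pi=\tot{p^R(\top)}$,
\[
\EE N\le C\,(m\ell+\gamma\Pi/\Lambda),\qquad \tot{q^R(\top)}\le C\,(\Lambda m\ell+\gamma\Pi).
\]
\end{lemma}

\begin{proof}
\emph{Aborts.} Since $p^R(\top)\le1$, a source with $n_j>0$ has $c_j\le2n_j/\Lambda$. Its number of overwrites in a refresh is stochastically dominated by a Poisson variable of that mean. It exceeds $n_j$ with probability at most $(2e/\Lambda)^{n_j}\le e^{-\Lambda}$, and $mKe^{-\Lambda}\le1/K$.

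\emph{Typicality.} We use Theorem~4 of \citet{Maurer09}. For $n\ge2$ i.i.d.\ variables in $[0,1]$ whose empirical law has variance $\hat\sigma^2$, it states that with probability at least $1-2e^{-L}$ the true mean exceeds the empirical mean by at most $\sqrt{2\hat\sigma^2L/(n-1)}+7L/(3(n-1))$. For $\lambda\ge16$ this is at most $2\hat\sigma^2/\lambda+\Lambda/n$.

The content of the slots of a source is specified by three integers in $[0,KT]$: the number of its samples consumed before its last resizing, its size, and the number of overwrites since. For each fixed triple the content is i.i.d. A union bound shows that \eqref{eq:typical} ever fails with probability at most $2|\Z|(KT+1)^3e^{-L}\le1/K$.

\emph{Resizings.} Follow $\sum_j\log x_j$ over the first $K'$ rollouts. Let $\Up$ be its total increase from appended samples and $\Down$ its total decrease from refreshes. Each resizing is preceded by a change of $\log x_j$ by more than $\log2$, and itself lowers $\log x_j$ by at most $\log(8/7)<\frac15\log2$. Also $\Lambda\le x_j\le\Lambda+KT$. Therefore
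\[
N\log2\le\Up+\Down,\qquad \Up\le m\ell+\Down+\tfrac15N\log2,
\]
so both $N$ and $\Up$ are at most $C(m\ell+\Down)$.

By \eqref{eq:queue}, an overwrite lowers $\log x_j$ by at most $1/n_j$. The rates satisfy $\sum_{j:n_j>0}\gamma c_j/n_j\le\gamma(p^R(\top)+me^{-\ell})/\Lambda$. Integrating over the completed refreshes and at most one aborted refresh gives $\EE\,\Down\le\gamma(\Pi+2)/\Lambda$. This proves the bound on $\EE N$, and the same bound on $\EE\,\Up$.

\emph{Real stops.} In one rollout let $M_j$ be the number of draws from source $j$, and let $Y=\min(1,\sum_j\kappa_jM_j)$. The probability of declaring $\top$ at a step at which the running sum of the $\kappa_z$, including that step, is at most $1$ is bounded by $\EE Y$. The probability that this sum ever exceeds $1$ is also bounded by $\EE Y$. So $q^R(\top)\le2\EE Y$, with expectations conditional on the past.

A refresh only lowers $x_j$. Hence \eqref{eq:queue} gives, for the values $x_j$ just before appending,
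\[
Y\le20\Lambda\sum_j\min(1,M_j/x_j)\le30\Lambda\sum_j\log(1+M_j/x_j).
\]
It follows that $\tot{q^R(\top)}\le60\Lambda\,\EE\,\Up$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:main}
There are absolute constants $\gamma$, $C_0$ and $C$ with the following property. For every problem of Sec.~\ref{sec:notation} and every $K\ge1$, ROPE with $\lambda=\max\{C_0\ell,\sqrt{K/(mL\ell)}\}$ satisfies
\[
\Reg(K)\le C\,\ell^{3/2}\sqrt{mK\,(\log(SA)+\ell^2)},\qquad \ell=4\log(2mKT).
\]
\end{theorem}

\begin{proof}
Consider the functions
\[
\psi_1(R)=\frac{p^R(r)-q^R(r)}\lambda-\frac1{\lambda^2},\qquad
\psi_2(R)=\frac{p^R(\top)-2q^R(\top)}3 .
\]
Both are dominated. For $\psi_1$, the Cauchy--Schwarz inequality gives $p(r)-q(r)\le\frac12\|p-q\|_1\le\sqrt{\Delta(p,q)}$, and $\sqrt\Delta/\lambda-1/\lambda^2\le\Delta$. For $\psi_2$, note that $(a-b)^2/(a+b)\ge(a-2b)/3$ for all $a,b\ge0$.

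Combining Lemmas~\ref{th:stable}, \ref{th:dissipation} and~\ref{th:account}, and using $\Lambda\ge\lambda\ell^2$, we obtain
\begin{equation}
\label{eq:psi}
\max\big(\tot{\psi_1},\tot{\psi_2}\big)\le C\Big(\frac{\ell K}{\lambda^2}+\frac{\ell\,\Pi}\lambda+\frac{m\ell^3}\gamma\Big).
\end{equation}
Since $\Pi=2\tot{q^R(\top)}+3\tot{\psi_2}$, there is an absolute constant $C_1\ge4$ such that
\[
\Pi\le C_1\Big(\Lambda m\ell+\frac{\ell K}{\lambda^2}+\frac{m\ell^3}\gamma\Big)+C_1\Big(\gamma+\frac\ell\lambda\Big)\Pi .
\]
Take $\gamma=1/(4C_1)$ and $C_0=4C_1$. The last term is then at most $\Pi/2$, so $\Pi\le C(\Lambda m\ell+K/\lambda)$.

Aborts and atypical buffers contribute at most $2$ to the regret. Lemma~\ref{th:optimism} and \eqref{eq:psi} now yield
\[
\Reg(K)\le2+\frac{17K}\lambda+3\Pi+\lambda\tot{\psi_1}\le C\ell\Big(\frac K\lambda+\lambda mL\ell\Big).
\]
If $\lambda=\sqrt{K/(mL\ell)}$, this is at most $C\ell^{3/2}\sqrt{mKL}$. Otherwise $K\le C_0^2\ell^3mL$, and the same bound follows from $\Reg(K)\le K$. Finally $L\le\log(SA)+2\ell^2$.
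\end{proof}

The policy executed in a uniformly chosen rollout has expected suboptimality $\Reg(K)/K$. This gives the sample complexity stated in the introduction.

\section{Related Work}
\citet{Akrour18} combine time-independent dynamics with time-dependent rewards and policies. They reuse samples across time-steps, constrain the entropy of the policy, and use a chain rule to compare state distributions. Our question and the outline of our answer come from that combination. Here the entropy is that of the state-action distributions, and the chain rule compares an empirical model with the real system.

For $m=1$ our model is an MDP with observed exogenous inputs \citep{Sinclair23}. The closest result is that of \citet{Wan24}. After returns are scaled to $[0,1]$, they show that plug-in planning has regret $\tilde O(\sqrt{r_{\mathrm{eff}}K})$, and that this is optimal in terms of an effective dimension $r_{\mathrm{eff}}$. That dimension can be as large as the number of disturbance values. Theorem~\ref{th:main} replaces it by $\log(SA)$, which can be exponentially smaller. Their bound remains preferable when $r_{\mathrm{eff}}$ is the smaller of the two. Our model also lets the actions decide which law is sampled, so that exploration is required.

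Bounds for tabular MDPs are polynomial in the number of states. \citet{Zhang21} obtain $\tilde O(\sqrt{SAK}+S^2A)$ for time-homogeneous transitions. \citet{Zhou26} remove all dependence on the horizon, with an additive term $\tilde O(S^8A^3)$. \citet{Zhang23} remove the additive term when each time-step has its own transition law, and they identify the pooling of data across time-steps as the obstacle in the homogeneous case. Our union bound over schedules adapts their technique of profiles. These works prove high-probability bounds, whereas ours holds in expectation.

Several of our tools have precedents. Entropic control of state-action distributions goes back to \citet{Peters10}, and an uncertainty-weighted version drives exploration in \citet{Tarbouriech23}. The rewarding stop state follows \citet{Brafman02} and, in randomized form, \citet{Moulin25}. Stability through regularization is due to \citet{Bousquet02}, and Lemma~\ref{th:coupling} is a sequential relative of the information-theoretic stability of \citet{Raginsky16}. Lemma~\ref{th:chain} is a variant of the Hellinger chain rules of \citet{Jayram09} and \citet{Foster21}. That a process with few states can hardly detect repeated samples is the theme of \citet{Jaeger19}. The first step of Lemma~\ref{th:dissipation} follows the Feynman--Kac method of \citet{Wu00}, here for a process that does not preserve the reference measure.

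\section{Lower Bounds and Applications}

\subsection{Tightness of the Regret Bound}
\begin{theorem}
\label{th:lower}
Let $m,D,K\ge1$ and $T\ge2D+4$. There is a known system with $m$ sources, two actions and at most $m2^D(2T+1)$ states on which every algorithm has, for some laws $P_1,\dots,P_m$,
\[
\Reg(K)\ge C^{-1}\min\{K,\sqrt{mDK}\}.
\]
\end{theorem}

When $D\ge\log(mT)$ we have $\log(SA)=O(D)$. Theorem~\ref{th:main}, together with $\Reg(K)\le K$, is then tight up to a factor $O(\ell^{5/2})$.

\begin{proof}
We use Assouad's method. Draw $\theta$ uniformly from $\{\pm1\}^{m\times D}$, and let $\beta=\min\{1,\sqrt{mD/K}\}/(3\sqrt T)$. Source $j$ emits triples $(x,i,y)$. Here $x\in[m]$ and $i\in[D]$ are independent and uniform, and $y=\pm1$ has conditional mean $\beta\theta_{j,i}$.

The first step uses source $1$ and stores $x$ as the context. All later steps use the source named by the context. In steps $2,\dots,D+1$ the actions write a key $a\in\{\pm1\}^D$ into the state. Let $n\ge T/2$ be the largest odd integer not exceeding $T-D-1$. During the next $n$ steps the state accumulates the sum of the products $a_iy$. The terminal reward is $1$ if this sum is positive and $0$ otherwise.

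Let $\phi(b)$ be the probability that $n$ independent signs of mean $b$ have a positive sum. For $|b|\le\beta$,
\[
\phi'(b)=\frac n2\binom{n-1}{(n-1)/2}\Big(\frac{1-b^2}4\Big)^{(n-1)/2}\ge\frac{\sqrt T}{C}.
\]
If a fraction $\nu$ of the key differs from the row of $\theta$ named by the context, the rollout loses $\phi(\beta)-\phi(\beta(1-2\nu))\ge\beta\nu\sqrt T/C$.

Fix a rollout and condition on its context being $j$, where $j\ge2$ unless $m=1$. Such contexts have total probability at least $1/2$. Before the key is complete, the expected number of observed draws from source $j$ with index $i$ is at most $KT/(mD)+2$. Flipping $\theta_{j,i}$ changes the law of each such draw by a KL divergence of at most $3\beta^2$. The total divergence is at most $1/3+1/9$, so the total variation distance is below $1/2$ by Pinsker's inequality. Each bit of the key is thus wrong with probability at least $1/4$. Hence $\EE\nu\ge1/8$ in every rollout, which proves the theorem.
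\end{proof}

\subsection{Comparison to Plain Pooling}
For $m=1$, the \emph{pooled plug-in learner} forms the empirical law of all disturbances seen in earlier rollouts. It then follows a policy that is optimal for this law at every time and state.

\begin{proposition}
\label{th:plugin}
For every even $T$ there is a problem with one source, two actions and $O(T^6)$ states on which the pooled plug-in learner has $\Reg(K)\ge(K-1)/3$ for all $K\le T/4$. In this range ROPE has regret $O(\sqrt K\log^{5/2}T)$.
\end{proposition}

\begin{proof}
Let $T=2H$ and let the disturbances be uniform on $[T^4]$. The state records a ticket number (initially none), the amount paid, and whether the ticket has won. At a step $t\le H$ the learner may do nothing, or pay $(H+t)/(2H^2)$ to replace its ticket by the number $w_t$. The ticket wins if its number is drawn in the last $H$ steps. The terminal reward is $(1+\text{won}-\text{paid})/2\in[0,1]$. Never buying earns $1/2$.

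With probability at least $31/32$, all disturbances in the first $K$ rollouts are distinct. Work on this event and consider a rollout $k\ge2$. The learner has $n=(k-1)T\le H^2-2H$ samples. Under the empirical law, a ticket whose number is among these samples wins with probability
\[
1-(1-1/n)^H\ge H/(n+H)>1/H,
\]
and any other ticket is worthless. Prices increase strictly with $t$ and are at most $1/H$. So whenever the learner holds no ticket or a worthless one, its unique optimal action is to buy at once.

On the real system every purchased number is new. The learner therefore buys $H$ times, pays at least $3/4$ and does not win. Its expected reward is at most $1/8+1/32$, a loss of more than $1/3$. The bound for ROPE is Theorem~\ref{th:main}.
\end{proof}

\subsection{Continuous Non-linear Systems}
\begin{corollary}
\label{th:cont}
Let the state and action sets be compact subsets of the unit balls of normed spaces of dimensions $d_s$ and $d_a$. Let $s_{t+1}=F_t(s_t,a_t,w_t)$, where the $w_t$ are observed and i.i.d.\ with an arbitrary unknown law. Suppose that the $F_t$ are known and measurable, and that for some known $G\ge1$,
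\[
\|F_t(s,a,w)-F_t(s',a',w)\|\le G^{1/T}\|s-s'\|+G\|a-a'\| .
\]
Suppose that the known rewards $r_t(s,a)\ge0$ are $G$-Lipschitz in each argument and sum to at most $1$ along every trajectory. Then there is an algorithm with
\[
\Reg(K)\le C\sqrt{(d_s+d_a)K}\,\log^{5/2}(2GKT).
\]
\end{corollary}

\begin{proof}
Take $\zeta$-nets of the two sets, with $\zeta=1/(3T^2G^3K)$ and sizes at most $(3/\zeta)^{d_s}$ and $(3/\zeta)^{d_a}$, and add $s_1$ to the first. Define a finite system by rounding the output of $F_t$ to the net and capping the return at $1$. Since the disturbances are observed, either system can be simulated alongside the other.

If their actions differ by at most $\zeta$ at each step, their states differ by at most $2TG^2\zeta$. Their returns then differ by at most $3T^2G^3\zeta=1/K$. Rounding the actions of any policy thus shows that the finite system has optimal value at least $J^*-1/K$. Run ROPE on the finite system and apply its actions to the real one. This adds at most $2$ to the regret, and Theorem~\ref{th:main} applies with $m=1$ and $\log(SA)\le C(d_s+d_a)\log(2GKT)$.
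\end{proof}

The hypothesis says that a perturbation of the state grows by a factor of at most $G$ over the whole horizon. It holds with $G$ independent of $T$ when a Lipschitz differential equation with additive disturbances is discretized into $T$ Euler steps over a fixed duration, with Euclidean projection onto a convex state set. For such systems, raising the control frequency costs only logarithmic factors in the number of rollouts.

\subsection{Several Sources}
Suppose the disturbances form a Markov chain on $m$ values with an unknown transition matrix. Storing the last value in the state and letting it select the source gives regret $\tilde O(\sqrt{mK\log(SA)})$. The same bound holds when a known nominal model has an observed residual whose unknown law depends on which of $m$ known regions contains $(s,a)$.

At the other extreme, give each state-action pair its own source, emitting the next state and the reward. This is a completely unknown time-homogeneous MDP. For nonnegative rewards of total at most $1$, Theorem~\ref{th:main} gives expected regret $O(\sqrt{SAK}\log^{5/2}(2SAKT))$ for every $K$.

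\section{Conclusion}
For a known system driven by observed disturbances from $m$ unknown laws, samples can be shared by all time-steps at only a logarithmic cost in the horizon. The worst-case regret is governed by the number of laws and by the number of bits in a state-action pair. Greedy planning on the pooled data does not achieve this rate. Entropy regularization of the state-action distributions, together with a continual exchange of stored and observed samples, does.

Three questions remain open. We do not know whether the same rate is attainable with policies that are Markov within each rollout. Our planner enumerates the states, so it is natural to ask when a parametric class, such as linear-Gaussian controllers, retains the stability of Lemma~\ref{th:stable}. Finally, the analysis does not cover disturbances that must be inferred through dynamics that are themselves being learned.

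\appendix
\section{Stability of the Policy Update}
\label{sec:app_stable}
We first bound the effect of removing a sample when the policy is held fixed.

\begin{lemma}
\label{th:fixed}
Let a Markov policy have occupancy $d$ in the model $R$ and $\tilde d^i$ in the model $R\setminus i$. Then $\sum_i(\tilde d^i_z-d_z)^2\le CL(d_z+\delta)^2$ for every $z$, where the sum runs over the slots of all sources.
\end{lemma}

\begin{proof}
Run the policy in the model $R$. At any moment let $N_j$ be the number of slots drawn so far from source $j$, counted with repetition, and let $U=\sum_{j:n_j>0}N_j/n_j$. The likelihood ratio of the model $R\setminus i$ with respect to the model $R$ is
\[
Y^i=\one\{i\text{ has not been drawn}\}\,(1-1/n_i)^{-N_{j(i)}}\le e^{2U}.
\]
Fix a Euclidean unit vector $(v_i)$ and put $M=\sum_iv_i(Y^i-1)$. Let $z$ belong to time $t$, let $\one_z$ indicate that $z$ is reached, and evaluate $M$ and $U$ after $t-1$ steps. Then $\sum_iv_i(\tilde d_z^i-d_z)=\EE[\one_zM]$. It suffices to bound this by $C\sqrt L(d_z+\delta)$.

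Since $(1-\kappa)e^\kappa\le1$, the process $\one\{\text{not stopped}\}e^{\Lambda U}$ is a supermartingale. There are at most $mKT$ slots, so $|M|\le\sqrt{mKT}e^{2U}$. Hence
\[
\EE[\one_z\one\{U>1\}|M|]\le\sqrt{mKT}\,e^{2-\Lambda}\le\delta .
\]

Let $\bar M$ be $M$ frozen as soon as $U$ exceeds $1$. Before that, a draw of slot $I$ from a source $j$ of size $n$ changes $\bar M$ by
\[
\chi=\frac n{n-1}\Big(\frac1n\sum_{i:\,j(i)=j}v_iY^i-v_IY^I\Big),
\]
where the $Y^i\le e^2$ are taken before the draw. Given the past and the fact that this draw takes place, $\chi$ has mean zero and variance at most $4e^4/n$. Moreover
\[
\chi^2\le8e^4\big(1/n+v_I^2\,\one\{I\text{ is drawn for the first time}\}\big).
\]
The terms $1/n$ sum to at most $3/2$ over these draws. So the squared increments and the conditional variances together sum to at most $26e^4$ on every path.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. As in \citet{Bercu08}, it shows that $\exp\big(\theta\bar M-\frac{\theta^2}2\sum(\chi^2+\operatorname{Var}\chi)\big)$ is a supermartingale. Thus $\EE e^{\theta\bar M}\le e^{13e^4\theta^2}$. Take $\theta=\sqrt L$ and $a=(13e^4+1)\sqrt L$. From $\max(\bar M,0)\le a+e^{\theta(\bar M-a)}/\theta$ we get
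\[
\EE[\one_z\max(\bar M,0)]\le a\,d_z+e^{-L}\le C\sqrt L(d_z+\delta).
\]
Since $M=\bar M$ on $\{U\le1\}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{th:stable}]
Write $d=d^R$ and $d^i=d^{R\setminus i}$. Let
\[
B(x',x)=(x'+\delta)\log\frac{x'+\delta}{x+\delta}-(x'-x),\qquad \Breg(d')=\sum_z\eta_zB(d'_z,d_z).
\]
Then $h(x')=h(x)+h'(x)(x'-x)-B(x',x)$. We use the standard inequalities
\begin{gather}
\big(\sqrt{x'+\delta}-\sqrt{x+\delta}\big)^2\le B(x',x)\le\frac{(x'-x)^2}{x+\delta},\label{eq:B1}\\
(x'-x)u\le B(x',x)+(x+\delta)u^2\qquad(|u|\le1).\label{eq:B2}
\end{gather}
The last one is Fenchel's inequality combined with $e^u-1-u\le u^2$.

\emph{Linearization.} Put $b_z=\eta_zh'(d_z)\in[0,\kappa_z]$. By first-order optimality, $d$ is optimal in the model $R$ for the problem with running reward $b_z$, stopping reward $2$ and terminal reward $r$. The optimal value functions of that problem satisfy
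\[
Q(z)=b_z+2\kappa_z+(1-\kappa_z)\hat P_zV_z,\qquad V_t(s)=\max_aQ(t,s,a),\qquad V_{T+1}=r,
\]
where the last term of $Q$ is absent if $n_z=0$. By induction, $0\le V\le3$. The occupancy $d$ charges only greedy actions, so it is induced by a policy $\pi$ that is greedy at every state. Let $\tilde d^i$ be the occupancy of $\pi$ in the model $R\setminus i$.

Removing slot $i$ changes the one-step backup of $V$ at $z$ by
\[
g^i_z=\frac{(1-\kappa_z)(\hat P_zV_z-V_z(R_i))}{n_z-1}\quad\text{if }j(z)=j(i),
\]
and by $g^i_z=0$ otherwise. Telescoping $V$ along a trajectory shows that every occupancy $d'$ of the model $R\setminus i$ satisfies
\[
\Phi_{R\setminus i}(d')=\text{const}-\sum_{z=(t,s,a)}d'_z\big(V_t(s)-Q(z)\big)+\langle d',g^i\rangle-\Breg(d').
\]
The sum is nonnegative, and it vanishes for $d'=\tilde d^i$. Since $\Phi_{R\setminus i}(d^i)\ge\Phi_{R\setminus i}(\tilde d^i)$, we obtain
\[
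\Breg(d^i)\le\Breg(\tilde d^i)+\langle d^i-d,g^i\rangle-\langle\tilde d^i-d,g^i\rangle .
\]
We have $|2g^i_z/\eta_z|\le12/\lambda\le1$. Applying \eqref{eq:B2} with $u=\pm2g^i_z/\eta_z$ to the two inner products gives
\begin{equation}
\label{eq:loo}
\Breg(d^i)\le3\Breg(\tilde d^i)+8\sum_z(d_z+\delta)(g^i_z)^2/\eta_z .
\end{equation}

\emph{Summation over slots.} By \eqref{eq:B1} and Lemma~\ref{th:fixed},
\[
\sum_i\Breg(\tilde d^i)\le C\sum_z\kappa_z(d_z+\delta)\le C(p^R(\top)+e^{-\ell}).
\]
Let $\sigma_z^2=(1-\kappa_z)\operatorname{Var}_{\hat P_z}(V_z)$, with $\sigma_z^2=0$ if $n_z=0$. Then $\sum_i(g^i_z)^2/\eta_z\le4\sigma_z^2/\lambda$.

To sum these variances, run $\pi$ in the model $R$. Let $W_t=V_t(s_t)$ before stopping and $W_t=2$ afterwards. At $z$, the variable $W_{t+1}$ has conditional mean $W_t-b_z$ and conditional variance at least $\sigma_z^2$. The conditional mean of $W_{t+1}^2-W_t^2$ is thus at least $\sigma_z^2-6b_z$. It follows that $\sum_zd_z\sigma_z^2\le9+6p^R(\top)\le15$. Also $\delta\sum_z\sigma_z^2\le3$.

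Summing \eqref{eq:loo} over $i$ now gives $\sum_i\Breg(d^i)\le C(p^R(\top)+e^{-\ell})+C/\lambda$. Finally, \eqref{eq:B1} and $\eta_z=\lambda/n_z$ give $\lambda X(R)\le\sum_i\Breg(d^i)$.
\end{proof}

\section{Two Elementary Inequalities}
\label{sec:app_ineq}

\begin{proof}[Proof of Lemma~\ref{th:chain}]
Under $p$, let $Z$ be the running product of the ratios $q_t/p_t$, and let $\varphi(Z)=2/(1+Z)$. Initially $\varphi(Z)=1$. At the end,
\[
\EE_p\varphi(Z)-1=\sum\frac{p(p-q)}{p+q}=\frac12\Delta(p,q).
\]
In a step with ratio $x$,
\[
\varphi(Zx)-\varphi(Z)=\frac{2Z}{(1+Z)^2}(1-x)+\frac{2Z^2(1-x)^2}{(1+Z)^2(1+Zx)} .
\]
The conditional mean of $1-x$ is the mass that $q_t$ puts outside the support of $p_t$, and its coefficient is at most $1/2$. The second term is at most $2(1-x)^2/(1+x)$, because $Z^2(1+x)\le(1+Z)^2(1+Zx)$. The conditional mean of the increment is therefore at most $2\Delta(p_t,q_t)$. Summing over the steps proves the lemma.
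\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:pointwise}]
By homogeneity take $\rho'=1$ and $\rho=y\ge1$. The left side is $c(y-1)(y^\alpha-1)-(c'-c)(y^\alpha-1)$. We claim that
\[
(c'-c)(y^\alpha-1)\le\tfrac12c(y-1)(y^\alpha-1)+4(\sqrt c-\sqrt{c'})^2 .
\]
This is immediate if $c'-c\le c(y-1)/2$. Otherwise $b=c'/c>1$ and $y<2b-1\le b^2$. Since $b\le e^{2\ell}$ and $\alpha=1/(4\ell)\le1/4$, we get
\[
y^\alpha-1\le b^{2\alpha}-1\le\min(2,\sqrt b-1).
\]
The claim then follows from $(\sqrt b+1)\min(2,\sqrt b-1)\le4(\sqrt b-1)$.

It remains to use the Stroock--Varopoulos inequality, which here is an instance of Cauchy--Schwarz:
\[
\big(y^{\frac{1+\alpha}2}-1\big)^2\le\Big(\int_1^yx^{\frac{\alpha-1}2}\,\dd x\Big)^2\le\frac{(y-1)(y^\alpha-1)}\alpha .\qedhere
\]
\end{proof}

\end{document}
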